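# Localized Square Root Ensemble Kalman Updates: Exact Consistency and Sharp Ensemble Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A square root ensemble Kalman update returns particles whose sample covariance equals the updated covariance. With localization and a small ensemble this is impossible, because the updated covariance typically has full rank. We ask how many particles are needed for the two matrices to agree *after localization*. For a Schur-product mask with at most $s$ nonzero entries per row and a target with condition number $\kappa$, we show that $\lceil s(1+\sqrt\kappa)\rceil+1$ particles suffice in every state dimension, and that this order is optimal. For compactly supported tapers on planar grids, including the Gaspari–Cohn taper, the optimal order is $s\kappa^{1/3}$. Without any conditioning assumption, the optimal worst-case error with $N\gtrsim s$ particles is of order $(s/N)^2$ in general and $(s/N)^3$ in the plane, compared with $\sqrt{s/N}$ for independent sampling. We also determine the dependence of these errors on the effective dimension. For localization by thresholding, we prove exact consistency with an ensemble size governed by sparsity, conditioning, and the max-log effective dimension.

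## 1 Introduction

Square root updates and localization are two standard ways of reducing sampling error in ensemble Kalman methods. A square root update places the particles so that their first two moments are exactly those prescribed by the Kalman formulas. Localization replaces the sample covariance by a sparse matrix of much higher rank. The two are in tension, since the Kalman formulas applied to a localized covariance prescribe moments that no small ensemble has.

The tension is visible in the non-asymptotic theory of Al Ghattas and Sanz-Alonso [1]. They attribute the advantage of square root updates over perturbed observations to an exact consistency condition. In their Section 4 they define a localized square root update by its mean and covariance, and they bound the error of that covariance. They do not say which particles should represent it.

This paper determines how many particles such a representation requires. The next update sees the ensemble covariance only through the localization, so we ask for consistency only there. For Schur-product localization the required size does not depend on the state dimension, even logarithmically. It grows as a power of a condition number, and the exponent depends on the geometry of the mask.

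### 1.1 Problem Description

Let $y=Au+\eta$, where $u\in\mathbb R^d$ and $\eta\sim\mathcal N(0,\Gamma)$ with $\Gamma\succ0$. The Kalman mean and covariance updates are
$$
\mathscr M(m,C)=m+CA^\top(ACA^\top+\Gamma)^{-1}(y-Am),\qquad
\mathscr C(C)=C-CA^\top(ACA^\top+\Gamma)^{-1}AC .
$$
Given a prior ensemble with sample mean $\widehat m$ and localized sample covariance $C_{\rm loc}\succeq0$, the targets of the localized square root update are
$$
\mu=\mathscr M(\widehat m,C_{\rm loc}),\qquad \Sigma=\mathscr C(C_{\rm loc}). \tag{1.1}
$$

Throughout, $N$ is the ensemble size and $n=N-1$. The sample covariances of $N$-member ensembles are exactly the matrices $\widehat\Sigma=XX^\top$ with $X\in\mathbb R^{d\times n}$, and the mean can be prescribed freely. Indeed, if $O\in\mathbb R^{n\times N}$ has orthonormal rows orthogonal to $1_N$, then the columns of $\mu1_N^\top+\sqrt n\,XO$ have sample mean $\mu$ and sample covariance $XX^\top$.

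We treat $\Sigma$ as an arbitrary covariance matrix. When $C_{\rm loc}\succ0$ we have $\Sigma^{-1}=C_{\rm loc}^{-1}+A^\top\Gamma^{-1}A$, so every positive-definite matrix arises in (1.1) up to a scalar factor.

#### 1.1.1 Schur-Product Localization

A *mask* is a positive-semidefinite matrix $\mathsf M$ with unit diagonal. Here $C_{\rm loc}=\mathsf M\circ\widehat C$, where $\widehat C$ is the prior sample covariance and $\circ$ is the entrywise product. We call the updated ensemble *consistent* if it has mean $\mu$ and
$$
\mathsf M\circ\widehat\Sigma=\mathsf M\circ\Sigma. \tag{1.2}
$$
For the all-ones mask, this is the usual square root condition.

#### 1.1.2 Thresholding

Let $\mathcal L_\rho$ apply $z\mapsto z\mathbf 1_{\{|z|\ge\rho\}}$ to every entry of a matrix. This is the localization used in [1], and the corresponding consistency condition is
$$
\mathcal L_\rho(\widehat\Sigma)=\mathcal L_\rho(\Sigma). \tag{1.3}
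$$
It prescribes the large entries of $\widehat\Sigma$ and requires all the others to be small.

### 1.2 Summary of Contributions and Outline

- Section 2 treats (1.2). Theorems 2.2 and 2.3 give the worst-case ensemble size and the optimal error, up to constants, for general and planar masks. For pointwise observations, Corollary 2.6 gives a sufficient size that depends on the mask alone, and a multi-step filter with no sampling error.
- Section 3 treats (1.3). Theorem 3.1 gives random ensembles that are exact on prescribed entries, and unbiased and sub-Gaussian on all the others. Theorem 3.2 deduces exact consistency under thresholding.
- Section 4 discusses limitations and open questions. The proofs are in two appendices.

### 1.3 Related Work

Square root updates are reviewed in [21]. A common localized implementation expands the ensemble in order to apply the localized gain and then returns to $N$ members [5]. The closest work to ours is by Bocquet and Farchi [6]. They proposed choosing the updated perturbations to minimize the discrepancy between their localized sample covariance and the analysis covariance, and tested this numerically. The variational update in Subsection 2.1 is their idea. To our knowledge, the ensemble size needed for consistency has not been studied.

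For independent samples, masked covariance estimation is analyzed in [9, 16], and dimension-free thresholding bounds are proved in [1, 2]. Multi-step guarantees for localized filters appear in [22] and, for a domain-localized square root filter, in [10]. In these two works the ensemble size grows logarithmically with the size of the system, and a sampling error remains.

Condition (1.2) is a low-rank positive-semidefinite completion problem. Its minimal rank is the Gram dimension of Laurent and Varvitsiotis [15]. The standard upper bounds are $O(\sqrt{ds})$, by the results of Barvinok and Pataki [4, 19], and the treewidth of the pattern plus one [14, 15]. Both grow with $d$ on planar grids, and the Gram dimension is unbounded over planar graphs [15]. We show that a bound on the condition number removes the dependence on $d$.

Our general upper bound comes from a Burer–Monteiro factorization [8]. Landscape guarantees for such factorizations have been given in terms of the number of constraints [7], the conditioning of a dual certificate for a rank-one solution [20], and the rank-width of the cost [23]. We borrow from [17, 18] the device of testing the Hessian along directions projected row by row. The planar construction is an operator-valued variant of the quadratic partitions of unity in IMS localization [11], combined with the gluing of Gram representations used for chordal patterns [14, 15].

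### 1.4 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ for the operator, Frobenius, nuclear and entrywise maximum norms, and $\langle B,B'\rangle=\operatorname{Tr}(B^\top B')$. The rows of $X$ and $Y$ are $x_i$ and $y_i$. Constants in $\lesssim$ and $\asymp$ are universal unless a subscript is shown. The effective dimensions of [1] are
$$
r_2(\Sigma)=\frac{\operatorname{Tr}\Sigma}{\|\Sigma\|},\qquad r_\infty(\Sigma)=\max_j\frac{\Sigma_{(j)}\log(j+1)}{\Sigma_{(1)}},
$$
where $\Sigma_{(1)}\ge\Sigma_{(2)}\ge\cdots$ are the ordered diagonal entries.

A *pattern* is a symmetric set $\mathcal P\subset\{1,\dots,d\}^2$ containing the diagonal. It is *$s$-sparse*, for an integer $s$, if each row has at most $s$ elements. The pattern of a mask is its support. Define
$$
n_{\mathcal P}(\Sigma)=\min\{n:\ XX^\top=\Sigma\text{ on }\mathcal P\text{ for some }X\in\mathbb R^{d\times n}\},
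$$
$$
e_n(\mathsf M,\Sigma)=\inf_{X\in\mathbb R^{d\times n}}\|\mathsf M\circ(XX^\top-\Sigma)\|.
$$
We write $n_{\mathsf M}$ for $n_{\mathcal P}$ when $\mathcal P$ is the pattern of $\mathsf M$.

The matrix $\Sigma$ is *$\kappa$-conditioned*, for $\kappa\ge1$, if $D\preceq\Sigma\preceq\kappa D$ for some diagonal $D\succeq0$. This holds if $\Sigma$ or its correlation matrix has condition number at most $\kappa$, so the variances may decay arbitrarily fast. Coordinates with $D_{ii}=0$ correspond to zero rows of $X$, and we discard them.

By the Schur product theorem, if $\mathsf K\succeq0$ and $B$ is symmetric, then
$$
\|\mathsf K\circ B\|\le\|B\|\max_i\mathsf K_{ii}. \tag{1.4}
$$

## 2 Localized Square Root Updates: Schur-Product Localization

### 2.1 Ensemble Algorithms for Consistent Updates

In the spirit of [6], one can look for a consistent ensemble by minimizing
$$
f(X)=\|\mathsf M\circ(XX^\top-\Sigma)\|_F^2. \tag{2.1}
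$$
Only the entries of $\Sigma$ on the pattern are needed, and a gradient evaluation costs $O(dsn)$ operations. Although $f$ is not convex, its local minimizers are exact solutions once $n\ge s(1+\sqrt\kappa)$.

**Proposition 2.1 (Landscape of the Variational Update).** *Let $\mathcal P$ be $s$-sparse and $n\ge s(1+\sqrt\kappa)$. Let $F$ be a convex $C^2$ function on symmetric matrices that depends only on the entries in $\mathcal P$, and set $f(X)=F(XX^\top)$ on $\mathbb R^{d\times n}$. If $\nabla^2f(X)\succeq-\varepsilon I$, then for every $\kappa$-conditioned $\Sigma$,*
$$
f(X)\le F(\Sigma)+\tfrac12\langle\nabla f(X),X\rangle+\tfrac\varepsilon2\operatorname{Tr}\Sigma .
$$

Thus every second-order critical point of (2.1) satisfies (1.2) when $\Sigma$ is $\kappa$-conditioned. The proposition also applies to the discrepancy $F(S)=\|\mathsf M\circ S-\Sigma\|_F^2$, in which the target is not localized, as in [6].

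### 2.2 Main Results: Ensemble Size and Optimal Error

For a class $\mathfrak M$ of masks of varying dimension, let
$$
n^*(\mathfrak M,\kappa)=\sup_{\substack{\mathsf M\in\mathfrak M\\ \Sigma\ \kappa\text{-conditioned}}}n_{\mathsf M}(\Sigma),\qquad
e^*_n(\mathfrak M,r)=\sup_{\substack{\mathsf M\in\mathfrak M\\ 0\ne\Sigma\succeq0,\ r_2(\Sigma)\le r}}\frac{e_n(\mathsf M,\Sigma)}{\|\Sigma\|}.
$$
The second quantity allows singular targets.

**Theorem 2.2 (Consistent Updates with General Masks).** *Let $\mathfrak M_s$ be the class of all $s$-sparse masks. For every $s$-sparse pattern $\mathcal P$ and every $\kappa$-conditioned $\Sigma$,*
$$
n_{\mathcal P}(\Sigma)\le\lceil s(1+\sqrt\kappa)\rceil. \tag{2.2}
$$
*Moreover, for all $s\ge26$, $\kappa\ge1$, $r\ge2$ and $n\ge1$,*
$$
n^*(\mathfrak M_s,\kappa)\asymp s\,\kappa^{1/2},\qquad
e_n^*(\mathfrak M_s,r)\asymp\Big(1\wedge\frac rn\Big)\Big(1\wedge\frac sn\Big)^2 .
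$$

In applications the mask usually comes from a taper in physical space. Let $\varphi$ be a continuous isotropic correlation function on $\mathbb R^2$ that vanishes at distances at least one, such as the rescaled Gaspari–Cohn function [13]. Let $\mathfrak M_{\varphi,b}$ consist of the masks
$$
\mathsf M_{ij}=\varphi(|i-j|/b),\qquad i,j\in\{1,\dots,L\}^2,
$$
over all grid sizes $L$. They have $O(b^2)$ nonzero entries per row.

**Theorem 2.3 (Consistent Updates with Planar Masks).** *There is $b_0=b_0(\varphi)$ such that, for all $b\ge b_0$, $\kappa\ge1$, $r\ge2$ and $n\ge1$,*
$$
n^*(\mathfrak M_{\varphi,b},\kappa)\asymp_\varphi b^2\kappa^{1/3},\qquad
e_n^*(\mathfrak M_{\varphi,b},r)\asymp_\varphi\Big(1\wedge\frac rn\Big)\Big(1\wedge\frac{b^2}n\Big)^3 .
$$
*Explicitly, $n^*(\mathfrak M_{\varphi,b},\kappa)\le72\lceil b\rceil^2\kappa^{1/3}$.*

**Remark 2.4 (Geometry and Inflation).** For banded masks on a line, $O(s)$ particles suffice for every target [15]. The exponent of $\kappa$ is therefore $0$ on a line, $1/3$ in the plane, and $1/2$ in general. Once $n$ exceeds a constant multiple of $s$, or of $b^2$ in the planar case, the ensembles that achieve our error bounds satisfy
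$$
\mathsf M\circ\widehat\Sigma=\mathsf M\circ\Sigma+\delta I
$$
for some $\delta\ge0$. Their only error is a known additive inflation.

**Remark 2.5 (Comparison to the Literature).** For $N$ independent draws from $\mathcal N(\mu,\Sigma)$, the leading term in the masked error bound of [9] is at most of order $\|\Sigma\|\sqrt{s\log d/N}$. Independent draws cannot do much better. If $\Sigma=I$, then considering a single row gives
$$
\mathbb E\|\mathsf M\circ(\widehat\Sigma-\Sigma)\|^2\ge\frac1n\max_i\sum_j\mathsf M_{ij}^2,
$$
which is of order $s/n$ for block masks and $b^2/n$ for planar masks on large grids. The error also diverges as $d\to\infty$ with $N$ fixed. The optimal rates above are the fourth and sixth powers of the sampling rate, uniformly in $d$.

### 2.3 Pointwise Observations and Multiple Steps

Call an observation model *pointwise* if $A^\top\Gamma^{-1}A$ is diagonal. This covers observations of any set of coordinates with independent errors. In this case the mask itself supplies the conditioning.

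For linear dynamics $\Psi_t$ and model error covariances $Q_t\succeq0$, the localized filter with infinitely many particles is
$$
C_t=\mathsf M\circ(\Psi_t\Sigma_{t-1}\Psi_t^\top+Q_t),\qquad
\mu_t=\mathscr M(\Psi_t\mu_{t-1},C_t),\qquad\Sigma_t=\mathscr C(C_t), \tag{2.3}
$$
where the data and observation model may depend on $t$. Its ensemble version applies $\Psi_t$ to each particle and uses the resulting sample mean and covariance in place of $\Psi_t\mu_{t-1}$ and $\Psi_t\Sigma_{t-1}\Psi_t^\top$.

**Corollary 2.6 (Exact Localized Filtering).** *Let $\mathsf M\succ0$ be an $s$-sparse mask with condition number $\kappa$, and let the observations be pointwise.*

1. *If $n\ge s(1+\sqrt\kappa)$, then every prior ensemble has a consistent update, at every noise level.*
2. *Suppose that $\Sigma_0$ is $\kappa$-conditioned and that each $\Psi_t$ has at most $w$ nonzero entries in each row and column. If $n\ge(w^2s+1)(1+\sqrt\kappa)$, then the initial and updated ensembles can be chosen so that the ensemble filter reproduces $C_t$, $\mu_t$ and $\Sigma_t$ in (2.3) exactly for all $t$.*

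No stability or observability assumption is needed. The user controls $\kappa$, since $(1-\theta)\mathsf M+\theta I$ has condition number at most $s/\theta$ for every $s$-sparse mask and every $\theta\in(0,1]$.

## 3 Localized Square Root Updates: Thresholding

### 3.1 Dimension-Free Control of the Remaining Entries

A solution of (1.2) may have large spurious correlations outside the pattern, which thresholding would retain. The next result controls these entries at the price of a factor of two in $n$.

**Theorem 3.1 (Exact and Unbiased Ensembles).** *Let $\mathcal P$ be $s$-sparse, let $\Sigma\succ0$ be $\kappa$-conditioned, and let $n\ge2s(1+\sqrt\kappa)$. There is a random $X\in\mathbb R^{d\times n}$ such that $\widehat\Sigma=XX^\top$ equals $\Sigma$ on $\mathcal P$ almost surely, and*
$$
\mathbb E\widehat\Sigma=\Sigma,\qquad
\mathbb E\exp\Big(\frac{n(\widehat\Sigma_{ij}-\Sigma_{ij})^2}{32\,\Sigma_{ii}\Sigma_{jj}}\Big)\le2\quad\text{for all }i,j .
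$$
*Consequently, for every $t>0$, with probability at least $1-e^{-t}$,*
$$
\|\widehat\Sigma-\Sigma\|_{\max}\le\Sigma_{(1)}\sqrt{\frac{32\,(3r_\infty(\Sigma)+t)}{n}}. \tag{3.1}
$$

The prescribed entries thus have no error, while the others fluctuate no more than under independent sampling, up to a constant.

### 3.2 Main Result: Consistency under Soft Sparsity

**Theorem 3.2 (Consistent Updates with Thresholding).** *Let $\Sigma\succ0$ be $\kappa$-conditioned, with $\max_i\sum_j|\Sigma_{ij}|^q\le R_q$ for some $q\in[0,1)$, where $0^0=0$. Let $\rho,t>0$, and suppose that*
$$
n\ge2(1+\sqrt\kappa)\big(1+R_q(2/\rho)^q\big)\ \vee\ \frac{128\,\Sigma_{(1)}^2\,(3r_\infty(\Sigma)+t)}{\rho^2}.
$$
*Then there is a random ensemble with sample mean $\mu$ and $\mathbb E\widehat\Sigma=\Sigma$ that satisfies (1.3) with probability at least $1-e^{-t}$.*

**Remark 3.3 (Comparison of the Two Localizations).** The second term cannot be dropped. For $\Sigma=I_d$ and $\rho<1$, condition (1.3) requires a unit diagonal and off-diagonal entries of modulus less than $\rho$. Alon [3] proved that, for $d^{-1/2}\le\rho<1/2$, every such matrix has rank at least
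$$
\frac{c\log d}{\rho^2\log(1/\rho)}.
$$
Since $r_\infty(I_d)=\log(d+1)$, Theorem 3.2 is sharp in this case up to the factor $\log(1/\rho)$. Exact consistency can therefore require an ensemble that grows with $d$ under thresholding, even when a bounded ensemble suffices under a Schur product.

## 4 Conclusions, Discussion, and Future Directions

The exactness of square root updates survives localization, with an ensemble size determined by the sparsity of the mask and the conditioning of the target. Our results concern the step from prescribed moments to particles. They do not remove localization bias, or sampling error already present in the prior ensemble, which is the subject of [1]. Theorem 3.1 is an existence result, and we do not give an efficient sampler for it.

Several questions remain. We have not determined the sharp exponent of $\kappa$ for three-dimensional grids. Under mesh refinement with a fixed physical localization radius, $s$ grows, and it would be useful to replace it by a local effective dimension. Finally, consistent ensembles are far from unique, and for nonlinear dynamics the choice among them will matter.

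# Appendix

## A Proofs: Section 2

Subsection A.1 proves a trace inequality that is used in both appendices. Subsections A.2 and A.3 give the upper bounds, Subsection A.4 constructs hard targets, and Subsection A.5 assembles the main results.

### A.1 Preliminaries: A Trace Inequality

**Lemma A.1.** *Let $n\ge n_0:=s(1+\sqrt\kappa)$. Let $\mathcal V_1,\dots,\mathcal V_d\subset\mathbb R^n$ be subspaces of dimension at most $s$, let $H_1,\dots,H_d\succeq0$ be $n\times n$ matrices, and let $\Omega$ be a symmetric $d\times d$ matrix. Suppose that*
$$
\langle\Omega,YY^\top\rangle+\sum_iy_i^\top H_iy_i\ge0\quad\text{whenever }y_i\perp\mathcal V_i\text{ for all }i. \tag{A.1}
$$
*Let $\Sigma\succ0$ be $\kappa$-conditioned. If all $H_i=0$, then $\langle\Omega,\Sigma\rangle\ge0$. In general, if $n>n_0$,*
$$
\langle\Omega,\Sigma\rangle\ge-\frac{n}{(n-n_0)^2}\sum_i\Sigma_{ii}\operatorname{Tr}H_i .
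$$

*Proof.* Let $D\preceq\Sigma\preceq\kappa D$. Replacing $(\Sigma,\Omega,H_i)$ by $(D^{-1/2}\Sigma D^{-1/2},D^{1/2}\Omega D^{1/2},D_{ii}H_i)$ preserves both the hypothesis and the conclusion. So assume $I\preceq\Sigma\preceq\kappa I$. After enlarging the subspaces, assume also that each has dimension exactly $s$.

Let $P_i$ be the orthogonal projection onto $\mathcal V_i$. On $\mathbb R^d\otimes\mathbb R^n$, put
$$
P=\bigoplus_iP_i,\qquad\Pi=I-P,\qquad H=\bigoplus_iH_i,
$$
and write $\widetilde B=B\otimes I_n$ for any $d\times d$ matrix $B$. Then
$$
\operatorname{Tr}(P\widetilde B)=s\operatorname{Tr}B,\qquad\operatorname{Tr}(\Pi\widetilde B)=(n-s)\operatorname{Tr}B. \tag{A.2}
$$

Let $\Lambda=n(n-n_0)^{-2}\operatorname{diag}(\operatorname{Tr}H_i)$, with $\Lambda=0$ if $H=0$. Decompose $\Omega+\Lambda=\Omega_+-\Omega_-$ into its positive and negative parts, and let $E$ project onto the range of $\Omega_-$. Set
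$$
W=\Omega_-+\Lambda\succeq0,\qquad w=\operatorname{Tr}(EW)=\operatorname{Tr}\Omega_-+\operatorname{Tr}(E\Lambda).
$$
Hypothesis (A.1) says that $\Pi\widetilde W\Pi\preceq\Pi(\widetilde\Omega_++H)\Pi$. Recall that $B^\top B\preceq C^\top C$ implies $B=KC$ for some $K$ with $\|K\|\le1$ [12]. Hence there are contractions $K_1,K_2$ with
$$
\widetilde W^{1/2}\Pi=K_1\widetilde\Omega_+^{1/2}\Pi+K_2H^{1/2}\Pi .
$$
Multiply on the right by $\widetilde E\widetilde W^{1/2}$ and take traces. By (A.2), the left side gives $(n-s)w$.

Since $\Omega_+^{1/2}E=0$, we have $\widetilde\Omega_+^{1/2}\Pi\widetilde E=-\widetilde\Omega_+^{1/2}P\widetilde E$. By Cauchy–Schwarz and (A.2), the first term on the right is therefore at most
$$
\|\widetilde\Omega_+^{1/2}P\|_F\,\|P\widetilde E\widetilde W^{1/2}\|_F=s\sqrt{w\operatorname{Tr}\Omega_+}.
$$
The second term is at most
$$
\|H^{1/2}\Pi\widetilde E\|_F\,\|\widetilde E\widetilde W^{1/2}\|_F\le\Big(\sum_iE_{ii}\operatorname{Tr}H_i\Big)^{1/2}\sqrt{nw}\le(n-n_0)w,
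$$
where the last step uses $\operatorname{Tr}(E\Lambda)\le w$.

Because $n_0-s=s\sqrt\kappa$, these bounds give $\sqrt\kappa\,w\le\sqrt{w\operatorname{Tr}\Omega_+}$. Thus $\kappa\operatorname{Tr}\Omega_-\le\kappa w\le\operatorname{Tr}\Omega_+$, and
$$
\langle\Omega+\Lambda,\Sigma\rangle\ge\operatorname{Tr}\Omega_+-\kappa\operatorname{Tr}\Omega_-\ge0. \qquad\square
$$

### A.2 Upper Bound for General Masks

*Proof of Proposition 2.1.* Let $\Omega=\nabla F(XX^\top)$, so that $\nabla f(X)=2\Omega X$, and put
$$
\mathcal V_i=\operatorname{span}\{x_j:(i,j)\in\mathcal P\}. \tag{A.3}
$$
If $y_i\perp\mathcal V_i$ for all $i$, then $XY^\top+YX^\top$ vanishes on $\mathcal P$. Hence $f(X+tY)=F(XX^\top+t^2YY^\top)$, and the Hessian bound gives $2\langle\Omega,YY^\top\rangle\ge-\varepsilon\|Y\|_F^2$.

Lemma A.1, applied to $\Omega+\frac\varepsilon2I$ with $H_i=0$, yields $\langle\Omega,\Sigma\rangle\ge-\frac\varepsilon2\operatorname{Tr}\Sigma$. By convexity,
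$$
f(X)-F(\Sigma)\le\langle\Omega,XX^\top-\Sigma\rangle\le\tfrac12\langle\nabla f(X),X\rangle+\tfrac\varepsilon2\operatorname{Tr}\Sigma. \qquad\square
$$

*Proof of (2.2).* Take $F(S)=\sum_{(i,j)\in\mathcal P}(S_{ij}-\Sigma_{ij})^2$. Since $\mathcal P$ contains the diagonal, $f$ is coercive and has a minimizer $X$. Proposition 2.1 with $\varepsilon=0$ gives $f(X)\le F(\Sigma)=0$. $\square$

### A.3 Upper Bound for Planar Masks

In this subsection the coordinates are distributed among cells indexed by $\mathbb Z^2$, with at most $\nu$ coordinates per cell. The pattern $\mathcal P$ links two coordinates when their cell indices differ by at most one in each component. We will decompose $\Sigma$ on $\mathcal P$ into positive-semidefinite pieces supported on vertical strips.

**Lemma A.2 (Gluing).** *Let $B$, $B'$ and $B_k$ be positive semidefinite.*

1. *$n_{\mathcal P}(B+B')\le n_{\mathcal P}(B)+n_{\mathcal P}(B')$.*
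2. *If the $B_k$ are supported on sets of coordinates no two of which are linked by $\mathcal P$, then $n_{\mathcal P}(\sum_kB_k)\le\max_kn_{\mathcal P}(B_k)$.*
3. *If $B$ is supported on $w$ consecutive columns of cells, then $n_{\mathcal P}(B)\le2w\nu$.*

*Proof.* For (1), concatenate the factors. For (2), pad the factors to a common number of columns and add them. Each factor vanishes outside its support, so the cross terms vanish on $\mathcal P$.

For (3), let $J_t$ be the coordinates in the $t$-th row of cells of the strip. The restriction of $B$ to $J_t\cup J_{t+1}$ is the Gram matrix of vectors in $\mathbb R^{2w\nu}$. Two families with the same Gram matrix differ by an orthogonal map, so we can successively rotate these representations to agree on their overlaps. $\square$

The next lemma moves a copy of $\mathbb R^d$ to an orthogonal copy in small steps, while keeping a prescribed subspace fixed at each step.

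**Lemma A.3 (Decoupling).** *Let $\ell\ge1$ be an integer and $\phi=\pi/(2\ell)$. Let $E_0,\dots,E_{2\ell-1}$ be orthogonal projections on $\mathbb R^d$ with $\sum_j(I-E_j)\preceq(\ell/5)I$. There are isometries $U_0,\dots,U_{2\ell}:\mathbb R^d\to\mathbb R^{3d}$ with*
$$
U_j^\top U_{j+1}=I-(1-\cos\phi)E_j,\qquad U_0^\top U_{2\ell}=0 .
$$

*Proof.* Define complex unitaries by $V_0=I$ and $V_{j+1}=V_je^{\mathrm i\phi E_j}$. Let $W_j\in\mathbb R^{2d\times d}$ stack the real and imaginary parts of $V_j$. Then $W_j^\top W_k=\operatorname{Re}(V_j^*V_k)$, so the $W_j$ are isometries with the required consecutive products.

We have $V_0^*V_\ell=\mathrm iT$, where $T$ is the ordered product of the unitaries $e^{-\mathrm i\phi(I-E_j)}$ over $j<\ell$. For a unit vector $x\in\mathbb C^d$, telescoping and Cauchy–Schwarz give
$$
\|Tx-x\|\le\phi\sum_{j<\ell}\|(I-E_j)x\|\le\phi\sqrt{\ell\cdot\ell/5}=\frac{\pi}{2\sqrt5}<\frac1{\sqrt2}.
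$$
Hence $C_1=W_0^\top W_\ell=\operatorname{Re}(\mathrm i(T-I))$ has norm less than $1/\sqrt2$. The same argument applies to $C_2=W_\ell^\top W_{2\ell}$. By a Schur complement,
$$
\begin{pmatrix}I&C_1&0\\C_1^\top&I&C_2\\0&C_2^\top&I\end{pmatrix}\succeq0,
$$
so this is the Gram matrix of three isometries $U_0,U_\ell,U_{2\ell}$ into $\mathbb R^{3d}$.

The pairs $(W_0,W_\ell)$ and $(U_0,U_\ell)$ have the same Gram matrix, so some isometry $O_1:\mathbb R^{2d}\to\mathbb R^{3d}$ maps the first to the second. Likewise, some $O_2$ maps $(W_\ell,W_{2\ell})$ to $(U_\ell,U_{2\ell})$. Set $U_j=O_1W_j$ for $j\le\ell$ and $U_j=O_2W_j$ for $j\ge\ell$. $\square$

**Proposition A.4.** *If $\Sigma$ is $\kappa$-conditioned, then $n_{\mathcal P}(\Sigma)\le72\,\nu\kappa^{1/3}$.*

*Proof.* Diagonal rescaling does not change $n_{\mathcal P}$, so assume $I\preceq\Sigma\preceq\kappa I$. Put $\ell=\lceil3\kappa^{1/3}\rceil$ and $\phi=\pi/(2\ell)$.

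Let $L_j$ consist of the rows of $(\Sigma-I)^{1/2}$ that belong to the $j$-th column of cells. Set $G_j=L_j^\top L_j$, with $G_j=0$ for empty columns, so that $\sum_jG_j\preceq\kappa I$. Let $E_j$ be the spectral projection of $G_j+G_{j+1}$ for the interval $[0,10\kappa/\ell]$. Then
$$
\sum_j(I-E_j)\preceq\frac{\ell}{10\kappa}\sum_j(G_j+G_{j+1})\preceq\frac\ell5I,\qquad
\|L_jE_j\|^2\vee\|L_{j+1}E_j\|^2\le\frac{10\kappa}\ell .
$$

Cover the nonempty columns by finitely many consecutive windows $2\ell k\le j\le2\ell(k+1)$, and apply Lemma A.3 on each. Identify the target space of window $k$ with $\mathcal H_k\oplus\mathcal J_k\oplus\mathcal H_{k+1}$, where each summand is a copy of $\mathbb R^d$ and the first and last isometries are the inclusions of $\mathcal H_k$ and $\mathcal H_{k+1}$. The windows then agree at their endpoints and define isometries $U_j$ into $\bigoplus_k(\mathcal H_k\oplus\mathcal J_k)$.

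Let $\Pi_k$ project onto $\mathcal H_k\oplus\mathcal J_k$. Define positive-semidefinite block matrices, indexed by columns of cells, by
$$
(B_k)_{ij}=L_iU_i^\top\Pi_kU_jL_j^\top,\qquad B=\sum_kB_k .
$$
The matrix $B_k$ is supported on the $4\ell-1$ columns $2\ell(k-1)<j<2\ell(k+1)$. Supports with different $k$ of the same parity are not linked. Lemma A.2 gives
$$
n_{\mathcal P}(B)\le4(4\ell-1)\nu .
$$

Since $B_{ij}=L_iU_i^\top U_jL_j^\top$, the diagonal blocks of $\Sigma-B$ equal $I$. Its $(j,j+1)$ block is $T_j=(1-\cos\phi)L_jE_jL_{j+1}^\top$, and
$$
\|T_j\|\le\frac{\pi^2}{8\ell^2}\cdot\frac{10\kappa}{\ell}<\frac12 .
$$
On $\mathcal P$, the matrix $\Sigma-B$ therefore equals the sum over $j$ of the positive-semidefinite matrices
$$
\begin{pmatrix}I/2&T_j\\T_j^\top&I/2\end{pmatrix},
$$
supported on columns $j$ and $j+1$. Grouping these by $j$ modulo $3$, Lemma A.2 represents their sum with $12\nu$ columns. Altogether,
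$$
n_{\mathcal P}(\Sigma)\le(16\ell+8)\nu\le72\,\nu\kappa^{1/3}. \qquad\square
$$

### A.4 Lower Bounds

Let $\mathsf G$ be a connected graph on a set $V$ of $m\ge2$ vertices, with degrees at most $\Delta$. Let $0=\lambda_0<\lambda_1\le\dots\le\lambda_{m-1}$ be its Laplacian eigenvalues, with orthonormal eigenvectors $\psi_k$, and set
$$
\tau=\sum_{k\ge1}\lambda_k^{-1}.
$$

Take independent standard Gaussian vectors $\xi_a\in\mathbb R^p$ for $a\in V$. Form a random vector whose cell $(a,c)\in V^2$ holds the $2p$ coordinates $(\xi_a,\xi_c)$, and let $\Sigma_{\mathsf G}$ be its covariance. Each $\xi_a$ appears $2m$ times, so $\Sigma_{\mathsf G}/(2m)$ is a projection of rank $mp$. Two cells are *neighbors* if they agree in one index and are adjacent in $\mathsf G$ in the other.

**Lemma A.5.** *Let $Z$ have $n\le mp/2$ columns. If every block of $ZZ^\top-\Sigma_{\mathsf G}$ indexed by two equal or neighboring cells has operator norm at most $\varepsilon$, then $\varepsilon>1/(100\Delta\tau)$.*

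*Proof.* Suppose that $\varepsilon\le1/(100\Delta\tau)$. Since $\lambda_k\le2\Delta$, we have $\Delta\tau\ge m/4$, and so $\varepsilon\le1/(25m)$.

Let $X_{ac},Y_{ac}\in\mathbb R^{p\times n}$ be the two halves of the rows of $Z$ in cell $(a,c)$. Let $G$ be the $mp\times mp$ matrix with blocks $G_{ac}=X_{ac}Y_{ac}^\top$. Every block of $G-I$ has norm at most $\varepsilon$, so
$$
\|G-I\|_*\le\sqrt{mp}\,\|G-I\|_F\le mp\sqrt m\,\varepsilon\le mp/25. \tag{A.4}
$$
We show that $G$ is also close to a matrix of rank at most $n$.

The hypothesis gives $\|X_{ac}\|_F^2\le p(1+\varepsilon)$, and $\|X_{ac}-X_{ac'}\|_F^2\le4p\varepsilon$ for adjacent $c,c'$. Expand
$$
X_{ac}=\sum_k\psi_k(c)X_a^k,\qquad Y_{ac}=\sum_l\psi_l(a)Y_c^l .
$$
Since $\mathsf G$ has at most $m\Delta/2$ edges, for each $a$ we obtain
$$
\|X_a^0\|_F^2\le mp(1+\varepsilon)=:\beta_0,\qquad
\sum_{k\ge1}\lambda_k\|X_a^k\|_F^2\le2mp\Delta\varepsilon=:\beta_1 .
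$$
The same bounds hold for the $Y_c^l$.

Now $G=\sum_{k,l}R_{kl}T_{kl}^\top$, where $R_{kl}$ stacks the blocks $\psi_l(a)X_a^k$ over $a$, and $T_{kl}$ stacks the blocks $\psi_k(c)Y_c^l$ over $c$. Put $K_0=\{0\}$ and $K_1=\{1,\dots,m-1\}$. Let $\omega_0=1$ and $\omega_k=\lambda_k$ for $k\ge1$, and set $\gamma_i=\sum_{k\in K_i}\omega_k^{-1}$, so that $\gamma_0=1$ and $\gamma_1=\tau$.

Because the eigenvectors have unit norm, for $i,j\in\{0,1\}$ we have
$$
\sum_{k\in K_i,\,l\in K_j}\frac{\omega_k}{\omega_l}\|R_{kl}\|_F^2\le\beta_i\gamma_j,\qquad
\sum_{k\in K_i,\,l\in K_j}\frac{\omega_l}{\omega_k}\|T_{kl}\|_F^2\le\beta_j\gamma_i .
$$
Using $\|RT^\top\|_*\le\|R\|_F\|T\|_F$ and Cauchy–Schwarz, the terms of $G$ indexed by $K_i\times K_j$ have total nuclear norm at most $(\beta_i\gamma_i\beta_j\gamma_j)^{1/2}$. With $\zeta^2=2\Delta\tau\varepsilon\le1/50$, this gives
$$
\|G-R_{00}T_{00}^\top\|_*\le mp\big(2\zeta\sqrt{1+\varepsilon}+\zeta^2\big)\le mp/3 .
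$$
Together with (A.4), we get $\|I-R_{00}T_{00}^\top\|_*<mp/2$. But $R_{00}T_{00}^\top$ has rank at most $n$, so this norm is at least $mp-n\ge mp/2$, a contradiction. $\square$

In the rest of this appendix, $(\mathfrak M,\sigma,\alpha)$ denotes either $(\mathfrak M_s,s,2)$ or $(\mathfrak M_{\varphi,b},b^2,3)$. In the second case constants may depend on $\varphi$.

**Proposition A.6.** *Let $s\ge26$ or $b\ge b_0(\varphi)$, respectively. There are $c_1>0$ and a positive integer $p_0\asymp\sigma$ with the following property. For every $1\le p\le p_0$ and every perfect cube $m\ge8$, there are a graph $\mathsf G$ on $m$ vertices and a proper principal submatrix $\mathsf M'$ of a mask in $\mathfrak M$ such that*
$$
e_n(\mathsf M',\Sigma_{\mathsf G})\ge c_1m^{1-\alpha}\qquad\text{for all }n\le mp/2 .
$$
*The entries of $\mathsf M'$ within each cell are nonzero.*

*Proof.* The Laplacian eigenvalues of a path with $k$ vertices are $4\sin^2(\pi j/(2k))\ge4j^2/k^2$, for $0\le j<k$.

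*General masks.* Let $p_0=\lfloor s/26\rfloor$, and let $\mathsf G$ be the grid $\{1,\dots,k\}^3$ with $k^3=m$. Take $\Delta=6$. The eigenvalues are sums of three path eigenvalues, and at most $7t^2$ nonnegative integer triples have largest entry $t\ge1$. Hence $\tau\le7k^3/4\le2m$.

Each cell has at most $12$ neighbors. If $\mathsf A$ is the adjacency matrix of the cells, then
$$
\mathsf M'=(I+\mathsf A/12)\otimes1_{2p}1_{2p}^\top
$$
is a $26p$-sparse mask. Adding one isolated coordinate gives a mask in $\mathfrak M_s$. For any symmetric $E$, the blocks indexed by equal or neighboring cells have norm at most $12\|\mathsf M'\circ E\|$. Lemma A.5 gives $e_n(\mathsf M',\Sigma_{\mathsf G})\gtrsim1/m$.

*Planar masks.* Let $\mathsf G$ be the path with $m$ vertices, so that $\Delta=2$ and $\tau\le m^2/2$. Choose $c_\varphi>0$ with $\varphi\ge7/8$ on $[0,c_\varphi]$, and set
$$
b_0=6/c_\varphi,\qquad h=\lfloor c_\varphi b/3\rfloor,\qquad p_0=\lfloor h^2/2\rfloor .
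$$
In a grid of side $mh+1$, take an $m\times m$ array of $h\times h$ squares, and assign $2p$ points of square $(a,c)$ to cell $(a,c)$. Let $\mathsf M'$ be the restriction of the mask to these points.

On the union $J$ of two neighboring cells, all entries of $\mathsf M'$ are at least $7/8$. Write $\mathsf M'_{ij}=\langle v_i,v_j\rangle$ with unit vectors $v_i$, fix $i_0\in J$, and set $z_i=v_i-v_{i_0}$. For $i,j\in J$ we have $\|z_i\|^2\le1/4$ and
$$
1-\mathsf M'_{ij}=\tfrac12\|z_i\|^2+\tfrac12\|z_j\|^2-\langle z_i,z_j\rangle .
$$
By (1.4), every symmetric $E$ satisfies $\|E_{JJ}-(\mathsf M'\circ E)_{JJ}\|\le\frac12\|E_{JJ}\|$. Hence $\|E_{JJ}\|\le2\|\mathsf M'\circ E\|$, and Lemma A.5 gives $e_n(\mathsf M',\Sigma_{\mathsf G})\gtrsim1/m^2$. $\square$

### A.5 Proof of Main Results in Section 2

*Proof of Theorems 2.2 and 2.3.*

**Upper bound on the size.** For general masks use (2.2). For planar masks, divide the grid into squares of side $\lceil b\rceil$ and use Proposition A.4 with $\nu=\lceil b\rceil^2$. In both cases $n^*(\mathfrak M,\kappa)\le c_0\sigma\kappa^{1/\alpha}$ for a universal $c_0\ge1$.

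**Upper bound on the error.** Write $\Sigma=\Sigma'+\Sigma''$, where $\Sigma'$ retains the largest $\lfloor n/2\rfloor$ eigenvalues. Then
$$
\lambda:=\|\Sigma''\|\le\|\Sigma\|\,(1\wedge2r/n).
$$
If $\lambda=0$ or $n<4c_0\sigma$, take $XX^\top=\Sigma'$. By (1.4) the error is at most $\lambda$, which suffices.

Otherwise let $\kappa=(n/(2c_0\sigma))^\alpha\ge2$ and $\delta=\lambda/(\kappa-1)$. The matrix $\Sigma''+\delta I$ is $\kappa$-conditioned, so it can be matched on the pattern with at most $n/2$ columns. Appending a factor of $\Sigma'$ gives
$$
\mathsf M\circ(XX^\top-\Sigma)=\delta I,\qquad\delta\le2\lambda\,(2c_0\sigma/n)^\alpha .
$$

**Lower bound on the size.** Use Proposition A.6 with $p=p_0$, and extend $\Sigma_{\mathsf G}$ by zeros to the full mask. The matrix
$$
\Sigma=\Sigma_{\mathsf G}+\tfrac12c_1m^{1-\alpha}I
$$
has condition number $1+4m^\alpha/c_1$. An exact match with $n\le mp_0/2$ columns would give $e_n(\mathsf M',\Sigma_{\mathsf G})\le\frac12c_1m^{1-\alpha}$, which is impossible. Thus $n_{\mathsf M}(\Sigma)>mp_0/2$.

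Choose the largest cube $m\ge8$ with $1+4m^\alpha/c_1\le\kappa$. Then $m\gtrsim\kappa^{1/\alpha}$, as required. If there is no such cube, then $\kappa$ is bounded by a constant. In that case $\Sigma=I$ suffices, since matching it within one cell requires $2p_0$ columns.

**Lower bound on the error.** Let $p=n\wedge p_0$, and let $m$ be the smallest cube that is at least $2n/p$. Then $m\ge8$ and $2n\le mp\le16n$. Let $e$ be a coordinate vector outside the index set of $\mathsf M'$, and put
$$
\Sigma=\frac{\theta}{2m}\Sigma_{\mathsf G}+ee^\top,\qquad\theta=1\wedge\frac{r-1}{mp}\ge1\wedge\frac r{32n}.
$$
We have $\|\Sigma\|=1$ and $r_2(\Sigma)=1+\theta mp\le r$. Restricting to the principal submatrix and rescaling, Proposition A.6 gives
$$
e_n(\mathsf M,\Sigma)\ge\frac{c_1\theta}{2m^\alpha}\gtrsim\Big(1\wedge\frac rn\Big)\Big(1\wedge\frac\sigma n\Big)^\alpha. \qquad\square
$$

*Proof of Corollary 2.6.* Let $B\succeq0$ and $C=\mathsf M\circ B$. The Schur product theorem gives $D\preceq C\preceq\kappa D$ with $D=\lambda_{\min}(\mathsf M)\operatorname{diag}(B)$. Discard the coordinates with zero variance, which keep zero variance after the update. With $H=A^\top\Gamma^{-1}A$ restricted to the remaining coordinates,
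$$
\kappa^{-1}(D^{-1}+H)\preceq C^{-1}+H=\mathscr C(C)^{-1}\preceq D^{-1}+H .
$$
Since $D^{-1}+H$ is diagonal, $\mathscr C(C)$ is $\kappa$-conditioned. Part (1) follows from (2.2).

The same argument shows that every $\Sigma_t$ in (2.3) is $\kappa$-conditioned. Let $\mathcal P_t$ consist of the diagonal and all pairs $(k,l)$ such that $(\Psi_t)_{ik}\mathsf M_{ij}(\Psi_t)_{jl}\ne0$ for some $i,j$. This pattern is $(w^2s+1)$-sparse. By (2.2), the ensemble at time $t-1$ can be chosen with mean $\mu_{t-1}$ and with $\widehat\Sigma_{t-1}=\Sigma_{t-1}$ on $\mathcal P_t$. Then
$$
\mathsf M\circ(\Psi_t\widehat\Sigma_{t-1}\Psi_t^\top)=\mathsf M\circ(\Psi_t\Sigma_{t-1}\Psi_t^\top),
$$
and part (2) follows by induction. $\square$

## B Proofs: Section 3

*Proof of Theorem 3.1.* For the existence statement, rescale so that $\Sigma$ has unit diagonal. Let
$$
\mathcal X=\{X\in\mathbb R^{d\times n}:XX^\top=\Sigma\text{ on }\mathcal P\},
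$$
which is compact, and nonempty by (2.2). Write $Z=XX^\top-\Sigma$ and $g(z)=\exp(nz^2/32)$.

**Step 1: separation.** It suffices to show that the convex hull of the compact set
$$
\big\{\big(Z,(g(Z_{ij})-2)_{i<j}\big):X\in\mathcal X\big\}
$$
meets the cone $\{0\}\times(-\infty,0]^{\binom d2}$. Suppose it does not. Strict separation gives a symmetric matrix $W$ and weights $w_{ij}=w_{ji}\ge0$ such that the function
$$
\Phi(S)=\langle W,S-\Sigma\rangle+\sum_{i<j}w_{ij}\big(g(S_{ij}-\Sigma_{ij})-2\big)
$$
satisfies $\Phi(XX^\top)>0$ for all $X\in\mathcal X$. We will find a point of $\mathcal X$ at which this fails.

**Step 2: penalization.** For $\gamma\ge1$, let
$$
F_\gamma(S)=\Phi(S)+\gamma\sum_{(i,j)\in\mathcal P}(S_{ij}-\Sigma_{ij})^2 .
$$
We have $\Phi(XX^\top)\ge-c(1+\|X\|_F^2)$ for some $c$ independent of $X$, while the penalty is at least $\sum_i(\|x_i\|^2-1)^2$. Hence $X\mapsto F_\gamma(XX^\top)$ has a minimizer $X_\gamma$. Comparison with a fixed point of $\mathcal X$ shows that the $X_\gamma$ and their penalty terms are bounded uniformly in $\gamma$. Along some sequence $\gamma\to\infty$, they therefore converge to a point $X_*\in\mathcal X$.

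**Step 3: optimality conditions.** Fix $\gamma$, and write $X=X_\gamma$ and $\Omega=\nabla F_\gamma(XX^\top)$. First-order optimality gives $\langle\Omega,XX^\top\rangle=0$.

Define $\mathcal V_i$ by (A.3), and suppose that $y_i\perp\mathcal V_i$ for all $i$. The matrix $T=XY^\top+YX^\top$ vanishes on $\mathcal P$, so second-order optimality reads
$$
\langle\Omega,YY^\top\rangle+\frac12\sum_{i<j}w_{ij}g''(Z_{ij})T_{ij}^2\ge0 .
$$
Since $T_{ij}^2\le2\langle x_j,y_i\rangle^2+2\langle x_i,y_j\rangle^2$, condition (A.1) holds with
$$
H_i=\sum_{j\ne i}w_{ij}g''(Z_{ij})\,x_jx_j^\top .
$$
As $n\ge2n_0$, Lemma A.1 yields
$$
\langle\Omega,Z\rangle=-\langle\Omega,\Sigma\rangle\le\frac4n\sum_{i<j}w_{ij}g''(Z_{ij})\big(\|x_i\|^2+\|x_j\|^2\big).
$$
The penalty contributes a nonnegative amount to $\langle\Omega,Z\rangle$. Drop it and pass to the limit. At $X_*$, whose rows have unit norm,
$$
\langle W,Z\rangle+\sum_{i<j}w_{ij}Z_{ij}g'(Z_{ij})\le\frac8n\sum_{i<j}w_{ij}g''(Z_{ij}).
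$$
With $x=nz^2/32$, a direct calculation gives
$$
g(z)-zg'(z)+\frac8ng''(z)=\Big(\frac32-x\Big)e^x\le e^{1/2}<2 .
$$
Therefore $\Phi(X_*X_*^\top)\le0$. This contradiction proves the existence statement.

**Step 4: the maximum norm.** Return to the original scaling, and order the coordinates by decreasing variance. For $i<j$, Markov's inequality shows that
$$
Z_{ij}^2\le\frac{32}n\Sigma_{ii}\Sigma_{jj}\big(t+3\log(j+1)\big)\le\frac{32}n\Sigma_{(1)}^2\big(t+3r_\infty(\Sigma)\big)
$$
except with probability at most $2e^{-t}(j+1)^{-3}$. These probabilities sum to at most $2e^{-t}\sum_{k\ge3}k^{-2}\le e^{-t}$. The diagonal of $Z$ vanishes, so (3.1) follows. $\square$

*Proof of Theorem 3.2.* Let $\mathcal P$ consist of the diagonal and the pairs with $|\Sigma_{ij}|\ge\rho/2$. Each row of $\mathcal P$ has at most $1+R_q(2/\rho)^q$ elements, so Theorem 3.1 applies.

On $\mathcal P$, the matrices $\widehat\Sigma$ and $\Sigma$ agree. On the event (3.1), the assumption on $n$ gives $\|\widehat\Sigma-\Sigma\|_{\max}\le\rho/2$. Outside $\mathcal P$, the entries of both matrices then have modulus less than $\rho$, and thresholding sets them to zero. Hence $\mathcal L_\rho(\widehat\Sigma)=\mathcal L_\rho(\Sigma)$. $\square$
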